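# A SHORT PROOF OF THE LAGRANGE MULTIPLIER THEOREM FOR WEAK E-OPTIMAL SOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the Lagrange multiplier theorem of Zhao, Yang and Peng for set-valued problems in locally convex spaces ordered by solid cones. The theorem concerns a weak $E$-optimal point $(x_0,y_0)$ with $0\in G(x_0)$, and assumes near subconvexlikeness and the generalized Slater condition. We cut the image cone along one line of the objective space and separate one point from the resulting section. No alternative theorem and no functional on the objective space is used, and only the section has to be convex. We also give short proofs of the accompanying alternative, scalarization and strong duality theorems under their original hypotheses.

2020 *Mathematics Subject Classification*: 90C26, 90C29, 90C46.

*Key words and phrases*: Improvement set, Weak $E$-optimal solution, Lagrange multiplier, Alternative theorem, Set-valued map.

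## 1. Introduction

Improvement sets describe exact and approximate solutions of vector optimization problems in one language. They were introduced by Chicco et al. [1] and carried over to locally convex spaces by Gutiérrez et al. [2]. Zhao, Yang and Peng [3] combined them with the near subconvexlikeness of [4]. They proved an alternative theorem and a scalarization theorem, and from these derived the Lagrange multiplier theorem [3, Theorem 5.1], which we regard as their main result and which yields strong duality. Later work treats spaces without topology [5], quasi interiors [6], and multipliers that are convex processes [7].

The proof in [3] follows the same scheme as the proofs of related rules by Schrage [8, Theorem 4.6] and Zeng [9, Theorem 3.4]. Two convex sets are separated in the product $Y\times Z$ of the objective and constraint spaces. Both components of the separating functional $(\mu,\varphi)$ are shown to be positive, and the case $\mu=0$ is excluded. An interior point $k$ of the ordering cone with $\langle k,\mu\rangle=1$ gives the operator $T=\langle\cdot,\varphi\rangle k$. Finally, optimality for the Lagrangian scalarized by $\mu$ is converted back into vector optimality.

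Our starting point is that $\mu$ does not occur in the conclusion, and that $T$ takes its values in the line $\mathbb Rk$. We therefore fix $k$ first and keep only the part of the image cone lying in $\mathbb Rk\times Z$. Separating the point $(-k,0)$ from this section gives the multiplier at once. The steps involving $\mu$ disappear, together with the appeal to the alternative and scalarization theorems. Example 5.1 shows that $\mu$ is not merely concealed: the argument applies to a problem for which no such $\mu$ exists.

Several ingredients have earlier sources. Multipliers of rank one appear in Corley [10]. Measuring a vector objective along a fixed direction is the idea of Pascoletti and Serafini [11] and of Gerth and Weidner [12]. For scalar problems, obtaining a multiplier from the fact that a closed convex image cone misses the negative objective axis is a known device of image space analysis; see [13, 14]. Conic reformulations of alternative theorems are studied in [15]. Our contribution is to apply the scalar device to a section of the vector image cone.

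Section 5 contains the main proof and depends only on Section 2. Sections 3, 4 and 6 prove Theorems 3.1, 4.1 and 7.3 of [3]. The only result we quote is the separation of a point from a closed convex set.

## 2. Preliminaries

We work in the setting of [3]. Thus $Y$ and $Z$ are real Hausdorff locally convex spaces, and $K\subset Y$, $P\subset Z$ are closed pointed convex cones with nonempty interiors. We write $K^+\subset Y^*$ and $P^+\subset Z^*$ for the continuous linear functionals that are nonnegative on $K$ and on $P$, respectively. For a set $B$, $\operatorname{clcone}B$ is the closure of $\{\lambda b\mid\lambda\ge0,\ b\in B\}$, and $\sigma_B(\mu)=\sup_{b\in B}\langle b,\mu\rangle$.

Throughout, $E\subset Y$ is an *improvement set*: it is nonempty, $0\notin E$, and $E+K=E$. In particular $K\ne Y$, so $0\notin\operatorname{int}K$. **We fix an arbitrary $k\in\operatorname{int}K$.**

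Let $S$ be a nonempty subset of a linear space, and let $F:S\rightrightarrows Y$ and $G:S\rightrightarrows Z$ have nonempty values. The image of a set under a set-valued map is the union of the values, and $(F,G)(x)=F(x)\times G(x)$. The problem under study is

$$\text{(VP)}\qquad \min F(x)\quad\text{s.t.}\quad x\in C=\{x\in S\mid G(x)\cap(-P)\neq\varnothing\}.$$

It satisfies the *generalized Slater condition* if $G(\hat x)\cap(-\operatorname{int}P)\ne\varnothing$ for some $\hat x\in S$.

**Definition 2.1** ([3]). A *weak $E$-optimal point* of (VP) is a pair $(x_0,y_0)$ with $x_0\in C$, $y_0\in F(x_0)$ and $(y_0-\operatorname{int}E)\cap F(C)=\varnothing$. For a problem without constraints, $C$ is replaced by $S$.

**Lemma 2.1.**

(a) *$E+\operatorname{int}K\subset\operatorname{int}E$.*

(b) *For each $w\in Y$ there is $s>0$ with $w+sk\in E$.*

(c) *Let $U$ be $-\operatorname{int}K$ or $(-\operatorname{int}K)\times(-\operatorname{int}P)$, and let $B$ be a subset of the corresponding space. If $\operatorname{clcone}B$ meets $U$, then $B$ meets $U$.*

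*Proof.* (a) The left side is an open subset of $E$.

(b) Take $e\in E$. For large $s$ we have $k+(w-e)/s\in K$, so $w+sk\in e+K\subset E$.

(c) Being open, $U$ contains some $\lambda b$ with $\lambda\ge0$ and $b\in B$. Since $0\notin U$, we have $\lambda>0$ and $b\in\lambda^{-1}U=U$. ∎

We shall use the fact that a linear functional bounded below on a cone is nonnegative on it.

**Lemma 2.2** (Separation). *Let $D$ be a nonempty closed convex cone in a real locally convex space, and let $w\notin D$. Then some continuous linear functional $\ell$ satisfies $\ell\ge0$ on $D$ and $\ell(w)=-1$.*

*Proof.* A point outside a nonempty closed convex set $D$ can be strictly separated from it [16, Theorem 3.4(b)]: there is a continuous linear $\ell$ with $\ell(w)<\inf_D\ell$. As $D$ is a cone, this infimum is $0$. Now rescale $\ell$. ∎

## 3. Nearly E-Subconvexlikeness

This section shows that the alternative theorem of [3] asks only whether the point $-k$ belongs to a certain cone.

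**Definition 3.1** ([3]). The map $F$ is *nearly $E$-subconvexlike* on $S$ when $\operatorname{clcone}(F(S)+E)$ is convex. The same definition applies to maps into $Y\times Z$, with $E\times P$ in place of $E$.

**Theorem 3.1.** *If $F$ is nearly $E$-subconvexlike on $S$, then exactly one of the following holds:*

(i) *$F(S)\cap(-\operatorname{int}E)\ne\varnothing$;*

(ii) *there is $\mu\in K^+\setminus\{0\}$ with $\langle y,\mu\rangle\ge\sigma_{-E}(\mu)$ for all $y\in F(S)$.*

*Proof.* Put $D=\operatorname{clcone}(F(S)+E)$. We show that (i) means $-k\in D$ and (ii) means $-k\notin D$.

If $y\in F(S)$ and $-y\in\operatorname{int}E$, then $-\varepsilon k\in y+E$ for small $\varepsilon>0$, so $-k\in D$. Conversely, if $-k\in D$, then $F(S)+E$ meets $-\operatorname{int}K$ by Lemma 2.1(c), and (i) follows from Lemma 2.1(a).

The inequality in (ii) says that $\mu\ge0$ on $F(S)+E$, or equivalently on $D$. A nonzero $\mu\in K^+$ is positive at the interior point $k$, so (ii) gives $-k\notin D$. Conversely, if $-k\notin D$, Lemma 2.2 gives $\mu\ge0$ on $D$ with $\langle k,\mu\rangle=1$. Since $D$ contains a translate of $K$, $\mu$ is bounded below on $K$, and so $\mu\in K^+$. ∎

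## 4. Scalarization Theorem

The scalarization theorem of [3] is Theorem 3.1 after a translation.

**Theorem 4.1.** *Let $x_0\in C$ and $y_0\in F(x_0)$, and let $F-y_0$ be nearly $E$-subconvexlike on $C$. The pair $(x_0,y_0)$ is a weak $E$-optimal point of (VP) exactly when some $\mu\in K^+\setminus\{0\}$ satisfies*

$$\langle y-y_0,\mu\rangle\ge\sigma_{-E}(\mu),\qquad\forall y\in F(C).\tag{1}$$

*Proof.* Apply Theorem 3.1 to $F-y_0$ on $C$. Weak $E$-optimality is the negation of (i), and (1) is the inequality in (ii). ∎

## 5. Lagrange Multiplier Theorem

We now prove the main theorem, without using Sections 3 and 4 apart from Definition 3.1. Let $L^+$ be the set of continuous linear operators $T:Z\to Y$ with $T(P)\subset K$, and let $L(x,T)=F(x)+T(G(x))$. Given $y_0\in Y$, put

$$A=(F-y_0,G)(S)+E\times P,\qquad \Gamma=\{(t,z)\in\mathbb R\times Z\mid (tk,z)\in\operatorname{clcone}A\}.$$

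The section $\Gamma$ is the preimage of $\operatorname{clcone}A$ under a continuous linear map. Hence it is a closed cone, and it is convex whenever $(F-y_0,G)$ is nearly $(E\times P)$-subconvexlike on $S$. By the definition of $A$, for $x\in S$, $y\in F(x)$, $z\in G(x)$ and $t\in\mathbb R$,

$$y_0-y+tk\in E\quad\Longrightarrow\quad\{t\}\times(z+P)\subset\Gamma.\tag{2}$$

**Theorem 5.1.** *Suppose that (VP) satisfies the generalized Slater condition and has a weak $E$-optimal point $(x_0,y_0)$ with $0\in G(x_0)$. Suppose also that $(F-y_0,G)$ is nearly $(E\times P)$-subconvexlike on $S$, or merely that $\Gamma$ is convex. Then there is $T\in L^+$ for which $(x_0,y_0)$ is a weak $E$-optimal point of*

$$\text{(UVP)}\qquad\min L(x,T)\quad\text{s.t.}\quad x\in S,$$

*and*

$$-T\big(G(x_0)\cap(-P)\big)\subset(\operatorname{int}K\cup\{0\})\setminus\operatorname{int}E.\tag{3}$$

*Proof.* Take $\hat x\in S$, $\hat y\in F(\hat x)$ and $\hat z\in G(\hat x)\cap(-\operatorname{int}P)$. Lemma 2.1(b) with $w=y_0-\hat y$, followed by (2), gives $s>0$ with

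$$\{s\}\times(\hat z+P)\subset\Gamma.\tag{4}$$

We claim that $(-1,0)\notin\Gamma$. Otherwise the convex cone $\Gamma$ contains $(s,\hat z)+2s(-1,0)=(-s,\hat z)$, so $A$ meets $(-\operatorname{int}K)\times(-\operatorname{int}P)$ by Lemma 2.1(c). This gives $x\in S$, $y\in F(x)$ and $z\in G(x)$ with $z\in-P$ and $y_0-y\in E+\operatorname{int}K\subset\operatorname{int}E$, contrary to weak $E$-optimality.

By Lemma 2.2 in $\mathbb R\times Z$, there is $\varphi\in Z^*$ with

$$t+\langle z,\varphi\rangle\ge0,\qquad\forall(t,z)\in\Gamma.\tag{5}$$

By (4) and (5), $\varphi$ is bounded below on $P$. Thus $\varphi\in P^+$, and $T(z)=\langle z,\varphi\rangle k$ defines $T\in L^+$. Moreover,

$$y_0-y-T(z)\notin\operatorname{int}E,\qquad\forall x\in S,\ y\in F(x),\ z\in G(x).\tag{6}$$

Indeed, if (6) failed, then $y_0-y+tk\in E$ for some $t<-\langle z,\varphi\rangle$, and (2) would contradict (5).

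Since $0\in G(x_0)$, we have $y_0\in L(x_0,T)$, so (6) is the asserted optimality. For $z\in G(x_0)\cap(-P)$, the vector $-T(z)$ is a nonnegative multiple of $k$, and it lies outside $\operatorname{int}E$ by (6) with $(x,y)=(x_0,y_0)$. This is (3). ∎

**Remark 5.1.** Theorem 5.1 contains [3, Theorem 5.1]. In [3] the constraint of (UVP) is printed as $(x,T)\in S\times L^+$, but $T$ is the operator whose existence is asserted, and it stays fixed in the proof given there.

The statement would be false if $T$ were allowed to vary. Take $S=Y=Z=\mathbb R$, $K=P=\mathbb R_+$, $E=(0,\infty)$, $F(x)=\{x\}$, $G(x)=\{-x\}$ and $x_0=y_0=0$. All the hypotheses hold, yet $L(-1,0)=\{-1\}\subset y_0-\operatorname{int}E$.

**Remark 5.2.** Some form of the Hahn–Banach theorem is unavoidable, because [3, Theorem 5.1] produces norming functionals. Given a vector $v_0$ in a normed space $V$, keep $S,Y,K,E,F$ as in Remark 5.1 and put

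$$Z=V\times\mathbb R,\quad P=\{(v,r)\mid\|v\|\le r\},\quad G(x)=(v_0,-x)+P,\quad x_0=y_0=\|v_0\|.$$

Here $A$ is convex, $C=[\|v_0\|,\infty)$, and all the hypotheses hold. A multiplier has the form $T(v,r)=f(v)+cr$ with $\|f\|\le c$, and it satisfies $x+f(v_0)-cx\ge\|v_0\|$ for all real $x$. Hence $c=1$, $\|f\|\le1$ and $f(v_0)=\|v_0\|$.

In the next example the proof of Theorem 5.1 applies although linear scalarization fails.

**Example 5.1.** Let $S=Z=\mathbb R$, $P=\mathbb R_+$, $Y=\mathbb R^2$, $K=\mathbb R^2_+$, $E=\operatorname{int}K$, $k=(1,1)$, and

$$F(x)=xk+\{(0,0),(-2,1),(1,-2)\},\qquad G(x)=\{-x\}.$$

Then $C=[0,\infty)$ and the Slater condition holds. Every $y\in F(x)$ satisfies $\max\{y_1,y_2\}\ge x$. Hence $x_0=0$, $y_0=(0,0)$ is a weak $E$-optimal point, and $0\in G(x_0)$.

The inequality $\max\{w_1,w_2\}+z\ge0$ holds for $(w,z)\in A$, and therefore on $\operatorname{clcone}A$. On the other hand, (2) with $x=-z$ and $y=xk$ gives $(t,z)\in\Gamma$ whenever $t+z>0$. So $\Gamma$ is the half-plane $t+z\ge0$, and Theorem 5.1 yields $T(z)=zk$.

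However, no $\mu\in K^+\setminus\{0\}$ satisfies (1). For such $\mu$ we have $\sigma_{-E}(\mu)=0$, and adding the inequalities for $(-2,1)$ and $(1,-2)$ would give $\langle k,\mu\rangle\le0$.

## 6. Weak E-Duality

Strong duality [3, Theorem 7.3] follows directly from Theorem 5.1. For $T\in L^+$ put

$$\Phi(T)=\{w\in L(S,T)\mid(w-\operatorname{int}E)\cap L(S,T)=\varnothing\}.$$

**Definition 6.1** ([3]). The dual problem (VD) has feasible set $\bigcup_{T\in L^+}\Phi(T)$. A feasible point $\bar w$ is a *weak $E$-optimal solution* of (VD) when $w-\bar w\notin\operatorname{int}E$ for every feasible $w$.

**Theorem 6.1** (Strong $E$-duality). *Under the hypotheses of Theorem 5.1, $y_0$ is a weak $E$-optimal solution of (VD).*

*Proof.* By Theorem 5.1, $y_0$ is feasible. Let $w\in\Phi(T')$ with $T'\in L^+$. Since $0\in G(x_0)$, we have $y_0\in L(S,T')$, and so $y_0\notin w-\operatorname{int}E$. ∎

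## 7. Concluding Remarks

The multiplier theorem of [3] comes from separating the point $(-1,0)$ from one cone in $\mathbb R\times Z$, whatever the objective space may be. Under the hypotheses of [3], every $k\in\operatorname{int}K$ can serve as the direction of the multiplier. The proof of Theorem 5.1 uses neither the local convexity of $Y$ nor the closedness or pointedness of $K$ and $P$. It does use the interiors of both cones, so it does not cover the quasi-interior setting of [6]. The saddle point criteria and weak duality results of [3] involve no convexity hypothesis on the maps, and we have not revisited them.

## References

1. M. Chicco, F. Mignanego, L. Pusillo and S. Tijs, Vector optimization problems via improvement sets, *J. Optim. Theory Appl.*, **150** (2011), 516-529.
2. C. Gutiérrez, B. Jiménez and V. Novo, Improvement sets and vector optimization, *Eur. J. Oper. Res.*, **223** (2012), 304-311.
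3. K. Q. Zhao, X. M. Yang and J. W. Peng, Weak E-optimal solution in vector optimization, *Taiwanese J. Math.*, **17** (2013), 1287-1302.
4. X. M. Yang, D. Li and S. Y. Wang, Near-subconvexlikeness in vector optimization with set-valued functions, *J. Optim. Theory Appl.*, **110** (2001), 413-427.
5. C. Gutiérrez, L. Huerga, B. Jiménez and V. Novo, Approximate solutions of vector optimization problems via improvement sets in real linear spaces, *J. Global Optim.*, **70** (2018), 875-901.
6. C. Gutiérrez, Optimality conditions for weak solutions of vector optimization problems through quasi interiors and improvement sets, *J. Nonlinear Convex Anal.*, 2019.
7. F. García-Castaño and M. Á. Melguizo-Padial, Process-based Lagrange multipliers for nonconvex set-valued optimization, arXiv:2602.06186, 2026.
8. C. Schrage, Remarks on Lagrange multiplier rules in set valued optimization, arXiv:1612.00255, 2016.
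9. R. Zeng, Lagrangian multipliers for presubconvexlike optimization problems of set valued functions, arXiv:1706.03728, 2017.
10. H. W. Corley, Existence and Lagrangian duality for maximizations of set-valued functions, *J. Optim. Theory Appl.*, **54** (1987), 489-501.
11. A. Pascoletti and P. Serafini, Scalarizing vector optimization problems, *J. Optim. Theory Appl.*, **42** (1984), 499-524.
12. C. Gerth and P. Weidner, Nonconvex separation theorems and some applications in vector optimization, *J. Optim. Theory Appl.*, **67** (1990), 297-320.
13. P. H. Dien, G. Mastroeni, M. Pappalardo and P. H. Quang, Regularity conditions for constrained extremum problems via image space, *J. Optim. Theory Appl.*, **80** (1994), 19-37.
14. F. Flores-Bazán and G. Mastroeni, Strong duality in cone constrained nonconvex optimization, *SIAM J. Optim.*, **23** (2013), 153-169.
15. F. Flores-Bazán, N. Hadjisavvas and C. Vera, An optimal alternative theorem and applications to mathematical programming, *J. Global Optim.*, **37** (2007), 229-243.
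16. W. Rudin, *Functional Analysis*, 2nd ed., McGraw-Hill, New York, 1991.
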